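\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\lf}{\mathsf{l}}
\newcommand{\rt}{\mathsf{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\leak}{leak}

\title{When Do Language Metrics Suffice? A Dichotomy for\\ Regular Decision Processes and Hidden Markov Models}
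\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when the states of a Regular Decision Process (RDP) can be told apart by simple tests.
Existing tractable offline algorithms assume that a small family of languages separates the states.
We prove that such a family exists whenever the hidden automaton is counter-free and has bounded width $w$.
Languages that inspect $k(w)$ positions of a trace then capture total variation up to a polynomial factor, for every horizon and all output probabilities.
The inequality also holds for hidden Markov models with a counter-free pattern of nondeterministic transitions.
It gives an offline reinforcement learning algorithm with polynomial time and near-linear memory, assuming only total variation distinguishability and single-policy concentrability.
It also gives a polynomial-time algorithm for learning the law of the process, with no distinguishability assumption.
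The condition is exact: every other transition monoid forces exponentially large language families and exponential statistical query complexity.
The optimal order $k(w)$ lies between $2^{\Omega(w)}$ and $2^{O(w^4)}$.
\end{abstract}

\section{Introduction}

In many Reinforcement Learning (RL) problems, what happens next depends on events that the current observation no longer shows.
Regular Decision Processes (RDPs) \cite{brafman} describe such dependencies by a hidden finite automaton that reads the history.
An offline learner can reconstruct this automaton if it can decide whether two sets of histories induce the same distribution over the rest of the episode.

This comparison is the computational bottleneck.
Total variation separates states as well as any test can, but it is a maximum over all sets of suffixes.
Probabilities of individual strings are easy to estimate, but they can be exponentially small.
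Deb et al.~\cite{deb24,deb25} introduced \emph{language metrics} as a middle ground: one compares only the probabilities of the languages in a chosen family.
Their families are inspired by the first level of the dot-depth hierarchy of star-free languages, and are aimed at environments of low language-theoretic complexity.
However, their guarantees assume that the chosen family separates the states.
They leave open which environments admit a small separating family, and what that family is.

We answer both questions for classes of environments defined by their transition monoid.
Tests from the first level of the dot-depth hierarchy suffice for \emph{all} star-free, or counter-free, dynamics, whatever their dot-depth.
For all other monoids, no small family of languages suffices.

\begin{example}[T-maze with signs]\label{ex:maze}
An agent is carried along a corridor, and at the end it must turn towards a hidden goal.
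Each cell displays a random sign, whose distribution may depend on the cell and on the current side of the goal.
In one version, some unknown pairs of a cell and a sign \emph{move} the goal to a given side.
In another, they \emph{swap} its side.
Both versions have two states per time step and exponentially many possible automata.
Our results show that the first is tractable and that the second defeats every small language family.
\end{example}

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:metric}, bounds total variation linearly by marginals of bounded order.
It covers time-varying transitions, state-dependent outputs with arbitrarily small probabilities, and nondeterministic hidden states.
We derive polynomial-time algorithms for offline RL (Theorem~\ref{thm:rl}) and for learning hidden Markov models (Theorem~\ref{thm:hmm}).
Theorem~\ref{thm:lower} shows that counter-freeness is necessary, and that the degree of these polynomials must grow exponentially with the width in the statistical query model.
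Our constants are very large, so the results classify complexity and are not meant as practical bounds.

\subsection{Related work}

\paragraph{RL in RDPs}
Sample complexity bounds were given in \cite{ronca} for the online setting and in \cite{cipollone} for the offline setting, in terms of differences between probabilities of single strings or prefixes.
The closest works to ours are \cite{deb24,deb25}, from which we take the language metric.
Murjani and Patel \cite{murjani} decide whether a behavior policy distinguishes two given RDPs at all.
None of these works derives a quantitative separation by simple languages from the algebra of the automaton.

\paragraph{Learning automata and hidden Markov models}
Noisy parity embeds in probabilistic automata \cite{kearns} and in hidden Markov models (HMMs) \cite{mossel}, and permutation automata are hard for statistical queries \cite{blum,giapitzakis}.
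Our lower bound for monoids with counters adapts these standard ideas.
Positive results typically assume distinguishable states \cite{ron,balle}, well-conditioned parameters \cite{mossel,hsu}, or conditional queries \cite{liu}.
Bounded-order moments are known to control total variation for mixtures of product distributions \cite{chen}, and related inequalities hold for latent MDPs \cite{kwon}.
In those models the hidden variable never changes.
Step~1 of our Lemma~\ref{lem:erase} borrows their idea of cancelling one component at a time, which also appears as rank concentration in identity testing \cite{agrawal}.

\paragraph{Counter-free automata}
Counter-free automata recognize exactly the star-free languages \cite{schutz,mcnaughton}, which are those definable in linear temporal logic on finite traces \cite{degiacomo}.
Programs over a fixed aperiodic monoid lie in $\mathsf{AC}^0$ \cite{barrington}, so their final output can be learned from uniform inputs in quasi-polynomial time \cite{lmn}.
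That argument does not apply when the hidden state governs the distribution of the letters.
A condition close to ours for nondeterministic automata occurs in weighted first-order logic \cite{droste}.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Gamma$ is a finite alphabet with at least two letters.
For $\varphi:\Gamma^n\to\R$, let $\norm{\varphi}_1=\sum_x|\varphi(x)|$ and $\varphi(X)=\sum_{x\in X}\varphi(x)$.
For $S\subseteq[n]$, the marginal $\varphi_S:\Gamma^S\to\R$ is obtained by summing over the positions outside $S$.
The notations $O_w$ and $\Omega_w$ hide factors that depend only on $w$.

\paragraph{Statistical queries}
A statistical query of tolerance $\alpha$ specifies a function from episodes to $[0,1]$ and receives its expectation up to an error $\alpha$.
By Hoeffding's inequality, $O(\alpha^{-2}\log(1/\delta))$ fresh episodes answer one query with probability $1-\delta$.

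\subsection{Languages and monoids}

For a family $\cX$ of subsets of $\Gamma^n$, the \emph{language metric} \cite{deb24} is $L_\cX(P,P')=\max_{X\in\cX}|P(X)-P'(X)|$.
A \emph{cylinder of order $j$} is the set of strings with prescribed letters at $j$ prescribed positions.
Let $\cC_k$ be the family of cylinders of order at most $k$, so that $|\cC_k|\le(n|\Gamma|+1)^k$.

Relations on $[w]$ are multiplied by composition: $(i,j)\in mm'$ if $(i,l)\in m$ and $(l,j)\in m'$ for some $l$.
A \emph{monoid of width $w$} is a set $M$ of relations on $[w]$ that contains the identity and is closed under products.
We identify functions with their graphs.

\begin{definition}
$M$ is \emph{counter-free} if, for every $m\in M$, every closed walk in the directed graph $m$ stays at a single vertex.
\end{definition}

For monoids of functions this is the classical notion, equivalent to aperiodicity.
For relations it is stronger than aperiodicity.
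It constrains each element separately, so all states may still be reachable from one another.
For instance, the order-preserving maps on $[w]$ form a counter-free monoid, which contains resets and saturating counters.

\begin{definition}
A function $\varphi:\Gamma^n\to\R$ is \emph{weighted over $M$} if
\[
\varphi(x)=u\,F_1(x_1)\cdots F_n(x_n)\,v,
\]
where $u,v$ are real vectors and each $F_t(\sigma)$ is a nonnegative $w\times w$ matrix whose support is contained in an element of $M$.
\end{definition}

An \emph{HMM over $M$} is the special case in which $u$ is a distribution, $v$ is the all-ones vector, and $\sum_{\sigma,j}F_t(\sigma)[i,j]=1$ for every state $i$ that can be occupied at time $t-1$.

\subsection{Episodic regular decision processes}

An episodic RDP has finite sets of actions $\cA$, observations $\cO$ and rewards $\cR\subset[0,1]$.
Its states form layers $\cQ_0,\dots,\cQ_H$, of which the first and last are singletons.
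At step $t\in[H]$, in state $q\in\cQ_{t-1}$, the agent takes an action $a$ and receives $(o,r)\sim\theta(\cdot\mid q,a)$.
The hidden state then becomes $\tau(q,ao)\in\cQ_t$.
An episode is a string in $\Gamma^H$, where $\Gamma=\cA\times\cO\times\cR$.
A policy maps episode prefixes to distributions over actions, and it is \emph{regular} if it depends only on the current state.
Its value is the expected total reward.
We fix an optimal regular policy $\pi^*$, with value $V^*$.

\begin{definition}
An RDP is \emph{over $M$} if there are sets $D_t\subseteq[w]$ and surjections $\lambda_t:D_t\to\cQ_t$ with the following property.
For all $t,a,o$, some function $g_{t,ao}:D_{t-1}\to D_t$ contained in an element of $M$ satisfies $\lambda_t(g_{t,ao}(i))=\tau(\lambda_{t-1}(i),ao)$ for all $i\in D_{t-1}$.
\end{definition}

The transitions may change at every step, and $\theta$ is unrestricted.
The first maze of Example~\ref{ex:maze} is over the counter-free monoid formed by the identity and the two constant maps on $[2]$.
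The second is over the group of order two.

\paragraph{Occupancy and distinguishability}
As in \cite{cipollone,deb24}, the data are independent episodes from an unknown regular behavior policy $\pi^{\mathsf b}$.
Let $d_t^*(q,a)$ and $d^{\mathsf b}_t(q,a)$ be the probabilities, under $\pi^*$ and $\pi^{\mathsf b}$, that step $t$ takes action $a$ in state $q$.
The \emph{concentrability} is at most $C^*$ if $d_t^*\le C^*d_t^{\mathsf b}$ for all $t$.

Each $q\in\cQ_t$ induces, under $\pi^{\mathsf b}$, a law $P_q$ on $\Gamma^{H-t}$.
For a distance $L$, the \emph{$L$-distinguishability} is the minimum of $L(P_q,P_{q'})$ over distinct states of the same layer.
We write $\mu$ for a lower bound on the $L_1$-distinguishability.
Every language metric is at most half the $L_1$ distance, so separation in any language metric implies separation in $L_1$.

If the RDP is over $M$, then $P_q-P_{q'}$ is weighted over $M$.
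Indeed, for $i\in D_{t-1}$ set
\[
F_t(aor)[i,g_{t,ao}(i)]=\pi^{\mathsf b}(a\mid\lambda_{t-1}(i))\,\theta(o,r\mid\lambda_{t-1}(i),a),
\]
set all other entries to zero, and let $u$ be a difference of two unit vectors and $v$ the all-ones vector.

\section{Learning from offline data by state merging}

We use a state-merging algorithm in the style of \cite{ron,cipollone,deb24}, which we call \textsc{CylMerge}.
It builds a layered automaton whose \emph{nodes} are disjoint sets of episode prefixes.
Extending a node $s$ by a letter $\sigma$ gives a \emph{candidate} $c=s\sigma$, and $P_c$ denotes the law of the remaining suffix given $c$.
A candidate is discarded if its estimated probability is below $2\beta$.
Otherwise it is compared in $L_{\cC_k}$ with the \emph{founder}, that is, the first member, of each node in its layer.
It joins a node if the estimated distance is at most $\gamma$, and it founds a new node if there is none.
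For RL, we then plan in a pessimistic MDP on the nodes.

The algorithm needs the width $w$, but not the monoid, and it uses the data only through statistical queries.
Its pseudocode is in Appendix~\ref{app:code}.
What has to be proved is that an order $k$ independent of $H$ is enough.

\section{Tractable learning of counter-free processes}

\subsection{Testing in cylinder languages}

\begin{theorem}\label{thm:metric}
For every $w$ there are an integer $k=k(w)=2^{O(w^4)}$ and a constant $c_w$ such that the following holds.
If $n\ge1$ and $\varphi:\Gamma^n\to\R$ is weighted over a counter-free monoid of width $w$, then
\[
\norm{\varphi}_1\le(c_wn)^k\max_{|S|\le k}\norm{\varphi_S}_1 .
\]
In particular, with $\kappa=(c_wH|\Gamma|)^k$, any two states in the same layer of an RDP over such a monoid satisfy
\[
\kappa^{-1}\norm{P_q-P_{q'}}_1\le L_{\cC_k}(P_q,P_{q'})\le\tfrac12\norm{P_q-P_{q'}}_1 .
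\]
\end{theorem}

If the step number is appended to each observation as a feature, a cylinder becomes a language $\Gamma^\ell\cap\Gamma^*\sigma_1\Gamma^*\cdots\sigma_j\Gamma^*$ from the hierarchy of Deb et al.
With this feature, Theorem~\ref{thm:metric} derives their distinguishability assumption \cite[Assumption~1]{deb24} from $L_1$-distinguishability, at a level that does not grow with the horizon.

The proof has two parts.
The first is algebraic.
If the positions are cut into a sufficiently large constant number of blocks, then some block can be erased while keeping a constant fraction of the $L_1$ norm.
This is exactly what fails for parity.
Repeating the erasure would lose a constant factor each time, which is far too much.
The second part avoids this loss.
At each time it compares the $L_1$ norm with a norm that penalizes high-order marginals.
The ratio of these norms has at most $w$ principal values, and an induction on their number bounds them all.

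\subsection{Analysis}

In both theorems below, $k=k(w)$ and $\varepsilon,\delta\in(0,1/2]$.

\begin{theorem}\label{thm:rl}
Consider an RDP over a counter-free monoid of width $w$, with $L_1$-distinguishability at least $\mu$ and concentrability at most $C^*$.
Given $w,\mu,C^*,\varepsilon,\delta$, \textsc{CylMerge} returns a policy of value at least $V^*-\varepsilon$ with probability at least $1-\delta$.
Its number of episodes and its running time are at most
\[
N=O_w\!\left((H|\Gamma|)^{O(k)}\,\frac{(C^*)^2\log(1/\delta)}{\varepsilon^2\min(\varepsilon,\mu)^2}\right).
\]
It makes one pass over the data and uses $O_w(H|\Gamma|\log N)$ bits of memory.
\end{theorem}

Unlike the bounds of \cite{deb24}, this one involves neither a separating family supplied by the user nor a minimum occupancy.
The memory is within a logarithmic factor of the size of the model.

If the aim is to learn the law of the data, then $\mu$ can be removed as well.
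Here it matters that Theorem~\ref{thm:metric} applies to mixtures of states.

\begin{theorem}\label{thm:hmm}
Let $P$ be the law on $\Gamma^H$ of an HMM over a counter-free monoid of width $w$.
Given $w,\varepsilon,\delta$ and independent samples, \textsc{CylMerge} returns, with probability at least $1-\delta$, a probabilistic deterministic automaton whose law is within total variation $\varepsilon$ of $P$.
It uses $O_w((H|\Gamma|/\varepsilon)^{O(kw)}\log(1/\delta))$ samples and time.
\end{theorem}

The proofs of Theorems~\ref{thm:metric}--\ref{thm:hmm} are in Appendix~\ref{app:proofs}.

\section{Lower bounds}

Consider a set of RDPs with a common alphabet and horizon, under the uniform behavior policy.
An algorithm \emph{solves} the set if, on each member, it returns a $\frac1{16}$-optimal policy with probability at least $\frac12$.
We call the set \emph{$K$-hard} if, for every $\alpha>0$:
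\begin{itemize}
\item every family $\cX$ with $L_\cX$-distinguishability at least $\alpha$ on all members has $|\cX|\ge\alpha^2K$;
\item every algorithm that solves the set by statistical queries of tolerance $\alpha$ makes at least $\alpha^2K$ queries.
\end{itemize}

\begin{theorem}\label{thm:lower}
For sufficiently large $H$, the following hold with instances that satisfy $|\Gamma|\le2w^2$, $C^*\le w$ and $\mu\ge2/w$.
\begin{enumerate}
\item[(a)] If a monoid $M$ of width $w$ is not counter-free, there is an $\Omega_w(2^H)$-hard set of RDPs over $M$.
Every one-pass algorithm that solves this set needs $\Omega_w(H^2)$ bits of memory or $2^{\Omega_w(H)}$ episodes.
\item[(b)] For every $w\ge5$ there is an $\Omega_w(H^{2^{w/4}-2})$-hard set of RDPs over a counter-free monoid of functions of width $w$.
Moreover, any order $k$ for which Theorem~\ref{thm:metric} holds satisfies $k\ge2^{w/4}-1$.
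\end{enumerate}
The query and memory bounds also hold for learning the law of the episodes within total variation $1/(5w)$.
\end{theorem}

Theorems~\ref{thm:metric}, \ref{thm:rl} and~\ref{thm:lower}(a) give the classification.
Below, polynomial means polynomial in $H$, $|\Gamma|$, $C^*$, $1/\mu$ and $1/\varepsilon$.

\begin{corollary}
For the class of RDPs over a fixed monoid $M$, the following are equivalent.
\begin{enumerate}
\item $M$ is counter-free.
\item There are language families of polynomial size that give inverse-polynomial distinguishability on the whole class.
\item Offline RL is possible with polynomially many statistical queries of inverse-polynomial tolerance.
\item Offline RL is possible in one pass over polynomially many episodes, with memory $H|\Gamma|$ up to constant and logarithmic factors.
\end{enumerate}
\end{corollary}

For unrestricted polynomial-time algorithms, the negative side is conditional.
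By the construction in Appendix~\ref{app:lower}, such an algorithm for a monoid with a counter would learn noisy linear forms modulo a prime.

\section{Conclusion}

Counter-freeness is the exact condition on a transition monoid under which small language metrics are as informative as total variation, up to polynomial factors.
Under this condition, plain state merging learns RDPs and HMMs of bounded width in polynomial time.
We leave open the gap between $2^{\Omega(w)}$ and $2^{O(w^4)}$ for the order of the tests, and the best order for particular monoids such as the order-preserving maps.

\begin{thebibliography}{99}\small
\bibitem{agrawal} M.~Agrawal, C.~Saha, N.~Saxena. Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas. STOC, 2013.
\bibitem{balle} B.~Balle, J.~Castro, R.~Gavald\`a. Learning probabilistic automata: A study in state distinguishability. \emph{Theoret. Comput. Sci.}, 2013.
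\bibitem{barrington} D.~A.~M.~Barrington, D.~Th\'erien. Finite monoids and the fine structure of $\mathsf{NC}^1$. \emph{J. ACM}, 1988.
\bibitem{beame} P.~Beame, S.~Oveis Gharan, X.~Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. COLT, 2018.
\bibitem{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem{brafman} R.~Brafman, G.~De Giacomo. Regular decision processes: A model for non-Markovian domains. IJCAI, 2019.
\bibitem{chen} S.~Chen, A.~Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. STOC, 2019.
\bibitem{cipollone} R.~Cipollone, A.~Jonsson, A.~Ronca, M.~S.~Talebi. Provably efficient offline reinforcement learning in regular decision processes. NeurIPS, 2023.
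\bibitem{cover} T.~Cover, J.~Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{deb24} A.~Deb, R.~Cipollone, A.~Jonsson, A.~Ronca, M.~S.~Talebi. Tractable offline learning of regular decision processes. arXiv:2409.02747, 2024.
\bibitem{deb25} A.~Deb, R.~Cipollone, A.~Jonsson, A.~Ronca, M.~S.~Talebi. Offline RL in regular decision processes: Sample efficiency via language metrics. ICLR, 2025.
\bibitem{degiacomo} G.~De Giacomo, M.~Vardi. Linear temporal logic and linear dynamic logic on finite traces. IJCAI, 2013.
\bibitem{droste} M.~Droste, P.~Gastin. Aperiodic weighted automata and weighted first-order logic. MFCS, 2019.
\bibitem{giapitzakis} G.~Giapitzakis, K.~Fountoulakis, E.~Nichani, J.~D.~Lee. On the statistical query complexity of learning semiautomata: A random walk approach. arXiv:2510.04115, 2025.
\bibitem{hsu} D.~Hsu, S.~Kakade, T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. Syst. Sci.}, 2012.
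\bibitem{kearns} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, L.~Sellie. On the learnability of discrete distributions. STOC, 1994.
\bibitem{kwon} J.~Kwon, S.~Mannor, C.~Caramanis, Y.~Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. NeurIPS, 2024.
\bibitem{lmn} N.~Linial, Y.~Mansour, N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 1993.
\bibitem{liu} A.~Liu, A.~Moitra. Model stealing for any low-rank language model. STOC, 2025.
\bibitem{mcnaughton} R.~McNaughton, S.~Papert. \emph{Counter-Free Automata}. MIT Press, 1971.
\bibitem{mossel} E.~Mossel, S.~Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
\bibitem{murjani} K.~Murjani, N.~Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.
\bibitem{raz} R.~Raz. Fast learning requires good memory: A time-space lower bound for parity learning. FOCS, 2016.
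\bibitem{ron} D.~Ron, Y.~Singer, N.~Tishby. On the learnability and usage of acyclic probabilistic finite automata. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{ronca} A.~Ronca, G.~De Giacomo. Efficient PAC reinforcement learning in regular decision processes. IJCAI, 2021.
\bibitem{schutz} M.-P.~Sch\"utzenberger. On finite monoids having only trivial subgroups. \emph{Information and Control}, 1965.
\end{thebibliography}

\appendix

\section{Pseudocode of \textsc{CylMerge}}\label{app:code}

The inputs are $k$ and $\beta,\gamma\in(0,1]$.
Sets of prefixes are treated as events, and $\widehat P(\cdot)$ is the answer to a statistical query of tolerance $\alpha=\beta\gamma/8$.

\begin{enumerate}
\item Layer $0$ has one node, which contains the empty string.
\item For $t=1,\dots,H$, for each node $s$ of layer $t-1$ and each $\sigma\in\Gamma$, let $c=s\sigma$.
\begin{enumerate}
\item If $\widehat P(c)<2\beta$, discard $c$.
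\item Otherwise, add $c$ to a node of layer $t$ whose founder $c'$ satisfies
\[
\max_{X\in\cC_k}\bigl|\widehat P(cX)/\widehat P(c)-\widehat P(c'X)/\widehat P(c')\bigr|\le\gamma .
\]
If there is none, create a node with founder $c$.
The $\sigma$-transition from $s$ leads to the node that contains $c$.
\end{enumerate}
\item \emph{For RL.} For each kept candidate $s\sigma$ with $\sigma=aor$, set
\[
\widehat\theta(o,r\mid s,a)=\max\{0,\ \widehat P(s\sigma)/\widehat P(sa)-\gamma/4\},
\]
where $sa$ is the event that $s$ is followed by action $a$.
Set $\widehat\theta=0$ for discarded candidates.
This defines an MDP on the nodes, in which the missing probability ends the episode with no further reward.
Return an optimal policy of this MDP, acting arbitrarily after a discarded transition.
\item \emph{For learning the law.} Give each node $s$ a next-letter distribution that is within $\gamma/4$ of $\widehat P(s\sigma)/\widehat P(s)$ for every $\sigma$.
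Send discarded transitions to an absorbing node $\bot$ that emits uniform letters.
\end{enumerate}

\section{Proof of theorems}\label{app:proofs}

We prove Theorem~\ref{thm:metric} through Lemmas~\ref{lem:erase} and~\ref{lem:band}, then analyze the algorithm, and finally prove the lower bounds.

\subsection{Erasing one block}

Let $M$ be a counter-free monoid of width $r$.
Write $i\reach j$ if $(i,j)\in m$ for some $m\in M$.
This relation is reflexive and transitive.
The induction below creates negative entries, so we allow them on edges that lie on no closed walk.
A real $r\times r$ matrix $X$ is an \emph{$M$-matrix} if its support is contained in an element of $M$, and $X[i,j]\ge0$ whenever $j\reach i$.
Products of $M$-matrices are $M$-matrices.
Indeed, if $j\reach i$ and $X[i,l]Y[l,j]\ne0$, then $i,l,j$ all reach each other, so both factors are positive.

Given a seminorm $\Phi$ on matrices and finite nonempty multisets $\cF_1,\dots,\cF_L$ of matrices, let
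\[
\langle\cF_1,\dots,\cF_L\rangle=\sum_{X_1\in\cF_1}\cdots\sum_{X_L\in\cF_L}\Phi(X_1\cdots X_L).
\]
To \emph{erase} position $j$ is to replace $\cF_j$ by the single matrix $\sum_{X\in\cF_j}X$.
Let $E_j$ be the value of the bracket after erasing position $j$.

\begin{lemma}\label{lem:erase}
For each $r$ there are $L_r=2^{O(r^3)}$ and $C_r\ge1$ with the following property.
For every counter-free $M$ of width $r$, every seminorm $\Phi$, and all multisets $\cF_1,\dots,\cF_{L_r}$ of $M$-matrices,
\[
\langle\cF_1,\dots,\cF_{L_r}\rangle\le C_r\sum_{j=1}^{L_r}E_j .
\]
\end{lemma}

\begin{proof}
For $r=1$ the matrices are nonnegative scalars, and $L_1=C_1=1$ work.
For $r\ge2$, put
\[
h=2^{r^2}L_{r-1}+1,\qquad L=L_r=2h-1,\qquad C_r=4^hC_{r-1}.
\]
Adding all subrelations of elements of $M$ gives a counter-free monoid with the same $M$-matrices.
We may thus assume that the support of every $M$-matrix belongs to $M$.

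\emph{Step 1: cancelling a diagonal entry.}
Call a matrix \emph{full} if all its diagonal entries are positive.
Let $\cF$ be a multiset of $M$-matrices with sum $A$, and let $D$ be the sum of its full members.
Form $\cG$ from $\cF$ by replacing each full member $X$ with
\[
X-c_XD,\qquad\text{where } c_X=\min_i X[i,i]/D[i,i].
\]
Note that $\sum_Xc_X\le1$.
Each new matrix has a nonnegative diagonal with a zero entry.

We check that it is an $M$-matrix.
A product of reflexive relations contains their union.
Hence the union $m$ of the supports of the full members belongs to $M$, and it contains the support of $X-c_XD$.
Suppose that $(i,j)\in m$ and $(j,i)\in y\in M$.
Since $m$ is reflexive, $mym$ contains both $(i,j)$ and $(j,i)$, so $i=j$.
The sign condition therefore concerns only the diagonal, where it holds.
Thus $\cG$ consists of $M$-matrices that are not full.

For any seminorm $\Psi$, the sums of $\Psi$ over $\cF$ and over $\cG$ differ by at most $\Psi(D)$.
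Moreover, $D$ equals $A$ minus the non-full members of $\cF$, which also belong to $\cG$.
Therefore
\begin{equation}\label{eq:swap}
\sum_{X\in\cG}\Psi(X)\le2\sum_{X\in\cF}\Psi(X),
\qquad
\sum_{X\in\cF}\Psi(X)\le2\sum_{X\in\cG}\Psi(X)+\Psi(A).
\end{equation}
As a function of one of its arguments, the bracket is such a sum of a seminorm.
Apply the second inequality at each of the $h$ odd positions in turn, and use the first to restore the original multisets in the erased terms.
This gives
\begin{equation}\label{eq:odd}
\langle\cF_1,\dots,\cF_L\rangle\le2^h\langle\cG_1,\cF_2,\cG_3,\dots,\cG_L\rangle+4^h\sum_{j\text{ odd}}E_j .
\end{equation}

\emph{Step 2: factoring through $r-1$ points.}
Let $m\in M$ miss a diagonal pair.
A permutation contained in $m$ would have to be the identity, so $m$ contains no permutation.
By K\H{o}nig's theorem, $m$ is covered by $r-1$ lines, each a row or a column.
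Assigning each pair to one covering line partitions $m$ into rectangles $I_e\times J_e$, $e\in[r-1]$, each within a line.
For an empty rectangle we take $I_e=J_e=\emptyset$.
Define
\[
m^\lf=\{(i,e):i\in I_e\},\qquad m^\rt=\{(e,j):j\in J_e\},
\]
so that $m=m^\lf m^\rt$.
Every matrix $X$ with support $m$ factors as $X=X^\lf X^\rt$, where the factors have supports $m^\lf$ and $m^\rt$.
To see this, let $(i,j)\in I_e\times J_e$.
If line $e$ is a row, put $X^\lf[i,e]=1$ and $X^\rt[e,j]=X[i,j]$.
If it is a column, put $X^\lf[i,e]=X[i,j]$ and $X^\rt[e,j]=1$.

Let $M'$ consist of the identity on $[r-1]$ and the relations $m^\rt y\,m^\lf$ for $y\in M$.
It is a monoid because $m^\lf m^\rt\in M$.
To see that it is counter-free, take a closed walk $(e_s)$ in $m^\rt y\,m^\lf$, indexed cyclically.
There are $i_s\in I_{e_s}$ and $j_s\in J_{e_s}$ with $(j_s,i_{s+1})\in y$.
Since $(i_s,j_s)\in m$, the sequence $(i_s)$ is a closed walk in $my$, and $(j_s)$ is a closed walk in $ym$.
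Both are constant.
The rectangles are disjoint, so $(e_s)$ is constant.

Next, let $X,Y,Z$ be $M$-matrices, where $X$ and $Z$ have support $m$.
We claim that $X^\rt YZ^\lf$ is an $M'$-matrix.
The support condition is clear.
Suppose that $e'\reach e$ in $M'$, and consider a nonzero term $X^\rt[e,j]\,Y[j,i]\,Z^\lf[i,e']$.
There are $j'\in J_{e'}$ and $i'\in I_e$ with $j'\reach i'$: if $e=e'$ take $j'=j$ and $i'=i$, and otherwise use the definition of $M'$.
Then $i'\reach j\reach i\reach j'\reach i'$, so $X[i',j]$, $Y[j,i]$ and $Z[i,j']$ are nonnegative.
Since $X^\rt[e,j]\in\{1,X[i',j]\}$ and $Z^\lf[i,e']\in\{1,Z[i,j']\}$, the term is nonnegative.
This proves the claim.

\emph{Step 3: induction.}
Fix one matrix from each of $\cG_1,\cG_3,\dots,\cG_L$, and write $L'=L_{r-1}$.
By the choice of $h$, some $L'+1$ of them have the same support $m$, which misses a diagonal pair.
Call them $X_0,\dots,X_{L'}$, in order of position.
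Leave free the even position that immediately follows each of $X_0,\dots,X_{L'-1}$, and fix the matrices at all other even positions.
The whole product then has the form
\[
B\,X_0Y_1X_1\cdots Y_{L'}X_{L'}\,B'
=BX_0^\lf\Bigl(\prod_{l=1}^{L'}X_{l-1}^\rt Y_lX_l^\lf\Bigr)X_{L'}^\rt B' .
\]
Here $B,B'$ are fixed, and $Y_l$ is the $l$-th free matrix times a fixed $M$-matrix.
By Step~2, the $l$-th factor in parentheses is an $M'$-matrix.
It depends linearly on the $l$-th free matrix, so erasing this factor is the same as erasing that position.

Apply the induction hypothesis with the seminorm $W\mapsto\Phi(BX_0^\lf WX_{L'}^\rt B')$, and then sum over the fixed even positions.
For the fixed odd matrices, the sum over all even positions is thus at most $C_{r-1}$ times the total, over even $j$, of the same sum with position $j$ erased.
Now sum over the odd matrices and use the first inequality in \eqref{eq:swap}:
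\[
\langle\cG_1,\cF_2,\dots,\cG_L\rangle\le2^hC_{r-1}\sum_{j\text{ even}}E_j .
\]
Together with \eqref{eq:odd}, this proves the lemma.
\end{proof}

\subsection{From one erased block to bounded order}

Fix the matrices $F_t(\sigma)$ and the final vector $v$ of the function in Theorem~\ref{thm:metric}.
Let
\[
L=L_w,\qquad C=C_w,\qquad c_0=4w(4CL)^w,\qquad\rho=(c_0n)^{-2}.
\]
For a string $x$ that occupies positions $s+1,\dots,t$, write $F(x)$ for the product of its matrices, and let $A_{s,t}=\sum_xF(x)$.

\paragraph{Two norms}
A row vector $u$ at time $t$ defines the function $\varphi^{t,u}(x)=uF(x)v$ on the positions $t+1,\dots,n$.
Let
\[
T_t(u)=\norm{\varphi^{t,u}}_1,\qquad
N_t(u)=\sum_{S\subseteq\{t+1,\dots,n\}}\rho^{|S|}\norm{\varphi^{t,u}_S}_1 .
\]
Directly from the definitions,
\begin{gather}
\sum_xT_t(uF(x))=T_s(u),\qquad T_t(uA_{s,t})\le T_s(u),\label{eq:T}\\
N_{t-1}(u)=N_t(uA_{t-1,t})+\rho\sum_\sigma N_t(uF_t(\sigma)).\label{eq:N}
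\end{gather}
The seminorms $T_t$ and $N_t$ have the same kernel, and by \eqref{eq:T} the matrices map kernels into kernels.
We work in the quotient spaces $V_t$, which have dimension at most $w$ and on which both are norms.
Distances in $V_t$ are measured in $T_t$.
We omit time subscripts when they are clear.

\paragraph{Levels}
By John's theorem, $V_t$ has Euclidean norms with $T\le|\cdot|_T\le\sqrt w\,T$ and $N\le|\cdot|_N\le\sqrt w\,N$.
Choose a basis $(e_i)$ that is orthonormal for the first and orthogonal for the second, and write $|e_i|_N=\rho^{\ell_i}$.
We call the real numbers $\ell_i$, counted with multiplicity, the \emph{levels} at time $t$.
Let $W_t(a)$ be the span of the $e_i$ with $\ell_i>a$.
Comparing coordinates gives
\begin{equation}\label{eq:levels}
N(u)\le\sqrt w\,\rho^a\,T(u)\ \ \text{for }u\in W_t(a),\qquad
\dist(u,W_t(a))\le\sqrt w\,\rho^{-a}N(u)\ \ \text{for }u\in V_t .
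\end{equation}
If $b\ge a+2$ and $u\in W_s(b)$, then \eqref{eq:N} and \eqref{eq:levels} yield
\begin{align}
\sum_\sigma\dist(uF_{s+1}(\sigma),W_{s+1}(a))&\le w\rho\,T(u),\label{eq:one}\\
\dist(uA_{s,t},W_t(a))&\le w\rho\,T(u).\label{eq:erased}
\end{align}
In words, neither one letter nor an erased block of any length can lower the level by two, up to a small error.

\paragraph{Leakage}
For subspaces $U\subseteq V_s$ and $U'\subseteq V_t$ with $s<t$, let $\leak(U,U')$ be the least $\eta\ge0$ such that
\[
\sum_x\dist(uF(x),U')\le\eta\,T(u)\qquad\text{for all }u\in U.
\]
For an arbitrary $u\in V_s$, a nearest point of $U$ has norm at most $2T(u)$.
Splitting $u$ into this point and a remainder, and applying \eqref{eq:T} to the remainder, gives
\begin{equation}\label{eq:prop}
\sum_x\dist(uF(x),U')\le\dist(u,U)+2\leak(U,U')\,T(u).
\end{equation}
Iterating \eqref{eq:prop} and using \eqref{eq:T}, subspaces $U_0,\dots,U_m$ at increasing times satisfy
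\begin{equation}\label{eq:chain}
\leak(U_0,U_m)\le2\sum_{i=1}^m\leak(U_{i-1},U_i).
\end{equation}

The next lemma says that almost nothing crosses a sufficiently wide band of levels.

\begin{lemma}\label{lem:band}
For $d\ge0$, let $f_d=2(2L+1)^d$ and $\epsilon_d=2w\rho(4CL)^d$.
Let $s<t$ and $b=a+f_d$.
If at most $d$ levels lie in $(a,b]$ at each time strictly between $s$ and $t$, then
\[
\leak(W_s(b),W_t(a))\le\epsilon_d\,(t-s).
\]
\end{lemma}

\begin{proof}
For $d=0$ we have $W(a)=W(b)$ at all intermediate times, and the claim follows from \eqref{eq:one} and \eqref{eq:chain}.

Let $d\ge1$, $\epsilon=\epsilon_{d-1}$ and $K=2L+1$.
Divide $(a,b]$ into the sub-bands $(b_p,b_{p-1}]$ for $p\in[K]$, where $b_p=b-pf_{d-1}$.
Call an intermediate time \emph{crowded} if one sub-band contains $d$ levels.
All other sub-bands are then empty.
Let $t_1<\dots<t_R$ be the crowded times, where possibly $R=0$, and let $p_i$ be the index of the occupied sub-band at time $t_i$.
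Put $t_0=s$ and $t_{R+1}=t$, and define
\[
Y_i=W_{t_i}(b)\ \subseteq\ Z_i=W_{t_i}(a).
\]
For $i\in[R]$ we have
\begin{equation}\label{eq:crowded}
W_{t_i}(b_p)=Y_i\ \text{ if }p<p_i,\qquad W_{t_i}(b_p)=Z_i\ \text{ if }p\ge p_i .
\end{equation}

For subspaces at times $t_i$ and $t_{i+1}$, write $U\to U'$ if $\leak(U,U')\le\epsilon(t_{i+1}-t_i)$.
Strictly between these times, each sub-band contains at most $d-1$ levels.
The induction hypothesis thus gives $W_{t_i}(b_{p-1})\to W_{t_{i+1}}(b_p)$ for every $p\in[K]$.
With \eqref{eq:crowded}, we obtain four moves:
\begin{itemize}
\item[(i)] $Y_i\to Z_{i+1}$ always (take $p=1$);
\item[(ii)] $Y_i\to Y_{i+1}$ if $i<R$ and $p_{i+1}>1$ (take $p=1$);
\item[(iii)] $Z_i\to Z_{i+1}$ if $i\ge1$ and $p_i<K$ (take $p=K$);
\item[(iv)] $Z_i\to Y_{i+1}$ if $1\le i<R$ and $p_{i+1}\ge p_i+2$ (take $p=p_i+1$).
\end{itemize}

A \emph{descent} is a pair $i<j$ in $[R]$ with $p_i=1$, $p_j=K$, and $1<p_h<K$ for all $i<h<j$.
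We claim that every descent satisfies
\begin{equation}\label{eq:descent}
\leak(Z_i,Y_j)\le2CL\epsilon\,(t_j-t_i).
\end{equation}
Moves (ii) and (iii) are available at every step from $i$ to $j$.
If (iv) is available at some step, use (iii) before it and (ii) after it.
Then \eqref{eq:chain} proves the claim.

Otherwise, $p_h$ increases by at most one at each step.
Let $i=h_0<h_1<\dots<h_L=j$ be the first indices in $[i,j]$ at which it equals $1,3,\dots,2L+1$.
The times $t_{h_l}$ cut the positions from $t_i+1$ to $t_j$ into $L$ blocks.
Let $\cF_l$ be the multiset of the matrices $F(x)$ on block $l$, and let $A_l$ be its sum.
The members of $\cF_l$ are $M$-matrices.
By \eqref{eq:crowded}, $Z_{h_{l-1}}$ is the space $W(b_{2l-1})$ at the start of block $l$, and $Y_{h_l}$ is the space $W(b_{2l})$ at its end.
Hence \eqref{eq:erased}, with the splitting used for \eqref{eq:prop}, shows that every vector $u'$ at the start of the block satisfies
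\begin{equation}\label{eq:kill}
\dist(u'A_l,Y_{h_l})\le\dist(u',Z_{h_{l-1}})+2w\rho\,T(u').
\end{equation}
Fix $u\in Z_i$ and consider the seminorm $\Phi(X)=\dist(uX,Y_j)$.
To bound the erased sum $E_l$, apply \eqref{eq:prop} along the spaces $Z_h$ before block $l$, apply \eqref{eq:kill} on the block, and apply \eqref{eq:prop} along the spaces $Y_h$ after it.
By \eqref{eq:T}, the norms of the vectors present at any stage sum to at most $T(u)$.
Since $w\rho\le\epsilon$, we get $E_l\le2\epsilon(t_j-t_i)T(u)$.
Lemma~\ref{lem:erase} now gives \eqref{eq:descent}.

It remains to connect $Y_0$ to $Z_{R+1}$.
From $Y_i$, use (ii) if it is available, and (i) otherwise.
From $Z_i$ with $i\le R$, jump to $Y_j$ if $(i,j)$ is a descent for some $j$, and use (iii) otherwise.
Move (iii) is available whenever it is required.
Indeed, a run of spaces $Z$ that starts at an index $i\le R$ starts with $p_i=1$.
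Suppose that it reached an index $j$ with $p_j=K$, and take the first such $j$.
The last $i'<j$ with $p_{i'}=1$ would belong to the run and start a descent, so the run would have ended at $i'$.

Each link of this chain has leakage at most $2CL\epsilon$ times its duration.
By \eqref{eq:chain}, $\leak(Y_0,Z_{R+1})\le4CL\epsilon(t-s)=\epsilon_d(t-s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
At time $n$ we have $N=T$.
Since $\sqrt w\rho<1$, \eqref{eq:levels} gives $W_n(1)=\{0\}$.
There are never more than $w$ levels, so Lemma~\ref{lem:band} applies with $d=w$, $a=1$ and $b=1+f_w$.
For $u\in W_0(b)$ it gives
\[
T(u)=\sum_x\dist(uF(x),\{0\})\le\epsilon_wn\,T(u).
\]
Our choice of $\rho$ ensures $\epsilon_wn<1$, and hence $W_0(b)=\{0\}$.

Let $k=2(b+1)=4(2L+1)^w+4=2^{O(w^4)}$.
Applying the second inequality of \eqref{eq:levels} to the initial vector of $\varphi$ gives
\[
\norm\varphi_1\le\rho^{-b-1}\sum_S\rho^{|S|}\norm{\varphi_S}_1=(c_0n)^k\sum_S\rho^{|S|}\norm{\varphi_S}_1 .
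\]
We have $\norm{\varphi_S}_1\le\norm\varphi_1$ and $\sum_{|S|>k}\rho^{|S|}\le2(n\rho)^{k+1}\le\frac12(c_0n)^{-k}$.
The sets with $|S|>k$ thus contribute at most $\norm\varphi_1/2$ to the right-hand side.
Since $\sum_S\rho^{|S|}\le2$, the first claim holds with $c_w=4c_0$.
The second follows from $\norm{\varphi_S}_1\le|\Gamma|^k\max_{X\in\cC_k}|\varphi(X)|$.
\end{proof}

\subsection{Analysis of the algorithm}

Assume that all queries are answered within tolerance.
With fresh episodes for each query, a union bound ensures this with probability $1-\delta$.
Call an episode \emph{lost} if one of its prefixes lies in a discarded candidate.

\begin{lemma}\label{lem:merge}
All ratios used by \textsc{CylMerge} are within $\gamma/4$ of the conditional probabilities that they estimate.
In the metric $L_{\cC_k}$, each kept candidate is within $3\gamma/2$ of its founder, and distinct founders of a layer are more than $\gamma/2$ apart.
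If each layer has at most $B$ nodes, an episode is lost with probability at most $\eta=3\beta BH|\Gamma|$.
\end{lemma}

\begin{proof}
Each denominator estimates an event that contains a kept candidate, so it is at least $2\beta-2\alpha\ge\beta$.
The error of a ratio is then at most $2\alpha/\beta=\gamma/4$, and that of a distance is at most $\gamma/2$.
There are at most $BH|\Gamma|$ discarded candidates, each of probability at most $3\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Choose
\[
\gamma=\min\Bigl\{\frac{\mu}{2\kappa},\frac{\varepsilon}{H^2|\Gamma|}\Bigr\},\qquad
\beta=\frac{\varepsilon}{6wH^3|\Gamma|C^*}.
\]
We show by induction on the layer that all prefixes in a node $s$ lead to one RDP state $q(s)$, and that $s\mapsto q(s)$ is injective.
If this holds for a layer, each candidate $c$ of the next layer leads to one state $q$, and $P_c=P_q$ when $c$ is kept.
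By Theorem~\ref{thm:metric}, kept candidates with different states are at distance at least $2\gamma$.
Those with equal states are at distance $0$.
Lemma~\ref{lem:merge} completes the induction.
We can therefore take $B=w$, which gives $\eta=\varepsilon/(2H^2C^*)$.

Call a pair $(q,\sigma)$ \emph{missing} unless $q=q(s)$ for a node $s$ such that $s\sigma$ is kept.
By injectivity, an episode is lost exactly when it uses a missing pair.
At a given step, $\pi^{\mathsf b}$ uses a missing pair with probability at most $\eta$.
Both policies share $\theta$, so $\pi^*$ does so with probability at most $C^*\eta$.
An episode of $\pi^*$ is thus lost with probability at most $\varepsilon/(2H)$.

On kept candidates we have $\theta-\gamma/2\le\widehat\theta\le\theta$.
For any policy on the nodes, the estimated MDP can therefore be coupled with the RDP so that they agree until the MDP stops.
Rewards are nonnegative, so the true value of the returned policy is at least its value in the MDP.
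The latter is at least the MDP value of $s\mapsto\pi^*(q(s))$.
Under that policy, the MDP stops early with probability at most $\varepsilon/(2H)+H|\Gamma|\gamma/2\le\varepsilon/H$.
Its value is thus at least $V^*-\varepsilon$.

There are $O(w^2H|\Gamma||\cC_k|)$ queries of tolerance $\beta\gamma/8$, which gives the bound $N$.
The queries can be answered one at a time.
It suffices to store the transition table, a constant number of estimates per candidate, one cylinder, one episode and a few counters.
Planning needs one value per node.
Logarithmic precision is enough: run the algorithm with $\varepsilon/2$ and round values to multiples of $\varepsilon/(4H)$.
This gives the memory bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Choose
\[
\xi=\frac{\varepsilon^2}{32H^2|\Gamma|},\qquad\gamma=\frac{\xi^2}{3\kappa},\qquad
B=\lceil2w/\gamma\rceil^w,\qquad\beta=\frac{\xi}{3BH|\Gamma|}.
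\]
For a kept candidate $c$, the law $P_c$ is generated from the posterior $u_c$ on hidden states.
Hence $L_{\cC_k}(P_c,P_{c'})\le w\norm{u_c-u_{c'}}_\infty$ for candidates of the same layer.
Divide $[0,1]^w$ into $B$ cubes of side at most $\gamma/(2w)$.
By Lemma~\ref{lem:merge}, distinct founders have posteriors in distinct cubes.
Each layer thus has at most $B$ nodes, and an episode is lost with probability at most $\xi$.
This also gives the stated complexity.

The suffix law $P_s$ of a node is a mixture of those of its members.
Each member $c$ therefore satisfies $L_{\cC_k}(P_c,P_s)\le3\gamma$.
Since $P_c-P_s$ is weighted over the monoid, Theorem~\ref{thm:metric} gives $\norm{P_c-P_s}_1\le\xi^2$.

Let $x\sim P$, and let $s_t$ be its node at time $t$, possibly $\bot$.
Let $\widetilde P$ be the law generated by the learned automaton with the exact next-letter distributions $P(x_t\mid s_{t-1})$.
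Writing $\mathsf H$ for entropy in nats, the chain rule gives
\[
\mathrm{KL}(P\,\|\,\widetilde P)=\sum_t\mathsf H(x_t\mid s_{t-1})-\mathsf H(x)
=\sum_t\bigl[\mathsf H(x_{>t}\mid s_t)-\mathsf H(x_{>t}\mid s_{t-1},x_t)\bigr].
\]
Two laws on $m\ge2$ points within $L_1$ distance $\Delta\le1/2$ have entropies within $\Delta\log(m/\Delta)$ \cite[Theorem~17.3.3]{cover}.
We apply this to $P_c$ and $P_s$, and on the event $s_t=\bot$ we bound the entropy by $H\log|\Gamma|$.
This yields
\[
\mathrm{KL}(P\,\|\,\widetilde P)\le H\bigl[\xi^2\log(|\Gamma|^H/\xi^2)+\xi H\log|\Gamma|\bigr]\le3\xi H^2|\Gamma|\le\varepsilon^2/8 .
\]
By Pinsker's inequality, $\widetilde P$ is within total variation $\varepsilon/4$ of $P$.
In particular, it reaches $\bot$ with probability at most $\xi+\varepsilon/4$.

By Lemma~\ref{lem:merge}, the distributions required in step~4 exist, and their entries are within $\gamma/2$ of the exact ones.
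Coupling letter by letter, the returned law is within total variation $H|\Gamma|\gamma/4+\xi+\varepsilon/4\le3\varepsilon/4$ of $\widetilde P$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

Fix a prime $p$, let $n=H-1$, and let $z\in\Z_p^n$ have $z_1=1$.
The RDP $\mathbf R_z$ has $\cA=\cO=\Z_p$, $\cR=\{0,1\}$, and $\cQ_t=\Z_p$ for $t\in[n]$.
All observations are uniform, and $q_t=q_{t-1}+z_to_t$ for $t\in[n]$, with $q_0=0$.
Thus $q_n=\langle z,o\rangle$, where $o=(o_1,\dots,o_n)$.
Let $y$ equal $q_n$ with probability $1/2$ and be uniform otherwise.
The last reward is $1$ exactly when $a_H=y$, and all earlier rewards are $0$.

Actions do not affect states, so $C^*\le p$.
Two distinct states of a layer lead to different values of $q_n$ for every observation sequence.
The probabilities of a reward then differ by $1/2$ for two of the $p$ final actions, so the $L_1$-distinguishability is $2/p$.

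\begin{lemma}\label{lem:hard}
For any set $\cZ$ of at least four such vectors, $\{\mathbf R_z:z\in\cZ\}$ is $|\cZ|/(8p)$-hard.
\end{lemma}

\begin{proof}
An episode is generated from $(o,y)$ by a random procedure that does not depend on $z$.
It is therefore enough to consider queries $g(o,y)\in[0,1]$.
Let $\E_0$ denote expectation under the uniform law, and let $\omega=e^{2\pi\mathrm i/p}$.
Then
\[
\E_zg-\E_0g=\frac12\sum_{j=1}^{p-1}\E_0\bigl[g\,\omega^{j(y-\langle z,o\rangle)}\bigr].
\]
Distinct pairs $(j,z)$ give distinct characters.
The Cauchy--Schwarz and Bessel inequalities give $\sum_z(\E_zg-\E_0g)^2\le p$.
So at most $p/\alpha^2$ vectors $z$ deviate from $\E_0g$ by $\alpha$ or more.
The same holds conditionally on $o_1$, which only multiplies each character by a phase.

If a language separates the states $0,1\in\cQ_1$ by $\alpha$, then its probability from one of them deviates from the uniform reference by at least $\alpha/2$.
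Each language therefore serves at most $8p/\alpha^2$ vectors $z$.
This proves the bound on $|\cX|$.

A $\frac1{16}$-optimal policy plays $a_H=\langle z,o\rangle$ with probability at least $7/8$.
The law of $(o,a_H)$ under a fixed policy does not depend on $z$, and distinct linear forms agree with probability $1/p\le1/2$.
Hence a policy is $\frac1{16}$-optimal for at most one $z$.
Let the oracle answer $\E_0g$ whenever this is within tolerance, and fix the random bits of an algorithm that makes $m$ queries.
All but $mp/\alpha^2$ vectors $z$ then produce the same output.
Averaging over the bits gives $mp/\alpha^2+1\ge|\cZ|/2$, so $m\ge\alpha^2|\cZ|/(4p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Some $m\in M$ contains a simple cycle of length $\ell\ge2$.
Let $p$ be a prime divisor of $\ell$, and identify every $(\ell/p)$-th vertex of the cycle with an element of $\Z_p$, in order.
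The relation $m^{j\ell/p}$ contains the shift by $j$, so every $\mathbf R_z$ is over $M$.
Apply Lemma~\ref{lem:hard} to all $p^{H-2}$ vectors.

For the memory bound we use the following result of \cite{raz} for $p=2$ and of \cite{beame} for general primes.
For fixed $p$, a one-pass algorithm that identifies a uniformly random linear form in $n'$ variables from uniformly random evaluations, with probability at least $1/2$, needs $\Omega(n'^2)$ bits of memory or $2^{\Omega(n')}$ samples.
Its computation is unrestricted, and its output is a function of its final memory state.
One evaluation of the form $(z_2,\dots,z_n)$ suffices to simulate an episode of $\mathbf R_z$, and a $\frac1{16}$-optimal policy determines $z$.
The bound follows.

(b) By Bertrand's postulate there is a prime $p$ with $w/4\le p\le(w-1)/2$.
Use the states $\Z_p\times\{0,1\}$ and a sink, with unused states added to reach width $w$.
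Let $f_0,\dots,f_D$ list all functions $\Z_p\to\{0,1\}$, so that $D=2^p-1$.
For $j\in[D]$ and $a\in\Z_p$, define a map by
\[
m_{j,a}:\ (i,f_{j-1}(i))\longmapsto(i+a,f_j(i+a))\qquad(i\in\Z_p),
\]
and let it send every other state to the sink.
Let $M$ be the monoid generated by these maps.

We check that $M$ is counter-free.
Let $m$ be a nonempty product of generators with a cycle of length at least two.
The cycle avoids the sink and lies in the graph of some $f_j$.
On this cycle, $m$ shifts the first coordinate by a constant, which must be nonzero.
Since $p$ is prime, the cycle is the whole graph of $f_j$.
However, a generator that keeps the whole graph of some $f_l$ out of the sink maps it onto the graph of $f_{l+1}$.
So $m$ cannot map the graph of $f_j$ to itself, a contradiction.

Let $\cZ$ consist of the vectors with $z_1=1$ and exactly $D$ nonzero entries.
For $z\in\cZ$, let $j(t)$ count the nonzero entries among $z_1,\dots,z_t$.
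Represent state $i$ at time $t$ by $(i,f_{j(t)}(i))$.
Use $m_{j(t),z_to_t}$ when $z_t\ne0$, and the identity at all other steps.
This shows that $\mathbf R_z$ is over $M$.
Since $|\cZ|\ge\binom{H-2}{D-1}$ and $D\ge2^{w/4}-1$, Lemma~\ref{lem:hard} gives the hardness claim.

Any set of fewer than $D$ positions after time $1$ omits the last step or a step with $z_t\ne0$.
On such a set, all states of $\cQ_1$ induce the same marginal, although their suffix laws differ.
Hence $k\ge D$.

Finally, the episode laws for distinct $z$ are at total variation distance $(p-1)/p^2\ge1/(2w)$.
A hypothesis is thus within $1/(5w)$ of at most one of them.
The query and memory arguments used only the fact that a correct output determines $z$, so they also apply to learning the law.
\end{proof}

\end{document}
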